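# Heterogeneous chains-to-chains partitioning: a short NP-completeness proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting a chain of tasks into intervals, one per processor, is a basic load-balancing problem. Benoit, Rehn-Sonigo and Robert showed that it is NP-complete when the processors have different speeds and may be used in any order. Their proof, like the later one by Pınar, Tabak and Aykanat, relies on the strong NP-completeness of a number problem, whose integers are expanded into runs of unit tasks. We give a short reduction directly from Exact Cover by 3-Sets, with seven tasks per set. It needs neither a number problem nor a unary expansion, and it still yields NP-completeness in the strong sense. The hardness of period minimization for interval mappings of pipelines follows.

**Keywords:** chains-to-chains, pipeline, interval mapping, heterogeneous platforms, NP-completeness, exact cover.

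## 1 Introduction

Many parallel computations consist of an ordered list of tasks, of which each processor must receive a contiguous part. The stages of a pipeline workflow are a typical example. The processor that needs the most time dictates the pace of the whole application, so the list should be cut in a balanced way. For identical processors this is the chains-to-chains problem, which can be solved in polynomial time (see [5] for a survey).

On a heterogeneous platform, one must also decide which processor receives which interval. Benoit, Rehn-Sonigo and Robert [1, Theorem 1] proved that the problem then becomes NP-complete, by a reduction from Numerical Matching with Target Sums. Pınar, Tabak and Aykanat [6] gave a reduction from 3-Partition, which is the simplest earlier proof known to us. Both arguments need their starting problem to be hard when its numbers are written in unary. In each case, the standard proof of this fact takes two further arithmetic reductions from 3-Dimensional Matching.

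The purpose of this paper is to remove these intermediate steps. We start from Exact Cover by 3-Sets, of which 3-Dimensional Matching is a special case. Each element $u$ is represented by two tasks, of weights $u$ and $N-u$, so that *all triples have the same total weight*. Identical fast processors can then absorb whichever triples are left out of the cover. The other triples must supply one task to each of the processors of speeds $1,2,\dots,N-1$.

Section 2 fixes the model. Section 3 contains the reduction and its consequence for pipelines. We compare it with earlier proofs in Section 4, and conclude in Section 5.

## 2 Framework

We use the model of [1]. All numerical data are rationals written in binary.

**Applicative framework.** The application is a chain of $n$ tasks, or stages, with positive weights $a_1,\dots,a_n$. An *interval* is a nonempty set of consecutive tasks, and its weight is the sum of their weights. When the chain is run as a pipeline, stage $i$ reads data of size $\delta_{i-1}\ge 0$ and writes data of size $\delta_i\ge 0$.

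**Target platform.** There are $p$ processors, with positive speeds $s_1,\dots,s_p$ that need not be distinct. All links have the same bandwidth $b>0$.

**Mapping problem.** An *interval mapping* partitions the chain into at most $p$ intervals and assigns them to distinct processors. The *load* of a processor is the weight of its interval. A processor of speed $s$ that holds the interval $[d,e]$ has cycle time
$$\frac{\delta_{d-1}}{b}+\frac{a_d+\dots+a_e}{s}+\frac{\delta_e}{b}.$$
The *period* of the mapping is the largest cycle time.

## 3 Complexity results

We begin with the partitioning problem, in which there are no communications and every processor is used.

**Definition 1 (Hetero-1D-Partition-Dec [1]).** The input consists of weights $a_1,\dots,a_n$, speeds $s_1,\dots,s_p$ and a bound $K$. The question is whether there are a partition of $[1..n]$ into $p$ intervals $I_1,\dots,I_p$ and a permutation $\sigma$ of $\{1,\dots,p\}$ such that
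$$\sum_{i\in I_k}a_i\le K\,s_{\sigma(k)}\qquad\text{for } 1\le k\le p.$$

The only outside result needed for the two theorems below is the NP-completeness of **Exact Cover by 3-Sets** (X3C) [3, problem SP2]: given $m$ three-element subsets, or *triples*, of $U=\{1,\dots,3q\}$, decide whether $q$ of them cover $U$. Such $q$ triples are necessarily disjoint. Karp's 3-Dimensional Matching [4] is a special case of X3C.

**Theorem 1.** *Hetero-1D-Partition-Dec is NP-complete in the strong sense. It remains NP-complete when $K=1$, all weights and speeds are positive integers at most $4n$, and the total weight equals the total speed.*

**Proof.** A partition and a permutation can be checked in polynomial time, so the problem is in NP.

Let $\mathfrak I_1$ be an instance of X3C. We may assume $m\ge q\ge 1$, the other cases being trivial. Put $N=6q+1$, and define an instance $\mathfrak I_2$ with $K=1$ as follows.

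- **Tasks.** For each triple $\{x,y,z\}$ in turn, append to the chain a *block* of six tasks, followed by a *separator*:
$$\underbrace{x,\quad y,\quad z,\quad N-x,\quad N-y,\quad N-z}_{\text{block, of weight }3N},\qquad \underbrace{4N}_{\text{separator}}.$$

- **Processors.** Take $m$ processors of speed $4N$, then $m-q$ processors of speed $3N$, and finally $6q$ *slow* processors, of speeds $1,2,\dots,6q$.

There are $n=7m$ tasks, and no number exceeds $4N=24q+4\le 4n$. The construction is therefore polynomial, even in unary. The slow speeds add up to $3qN$, so the total speed and the total weight both equal $7mN$. Note that as $u$ ranges over $U$, the value $N-u$ ranges over $\{3q+1,\dots,6q\}$.

Assume that $\mathfrak I_1$ has an exact cover. Its $q$ blocks contain each of the weights $1,\dots,6q$ exactly once, and we give each of these tasks to the slow processor of that speed. We give each of the other $m-q$ blocks to a processor of speed $3N$, and each separator to a processor of speed $4N$. This solves $\mathfrak I_2$.

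Conversely, take a solution of $\mathfrak I_2$. No load exceeds the corresponding speed, and the totals agree, so *every load equals the corresponding speed*. Each separator fits only on a processor of speed $4N$, and fills it. The separators thus occupy all these processors, and every other interval lies inside a block. Since a block weighs $3N$, each processor of speed $3N$ holds a whole block.

This leaves $q$ blocks, that is, $6q$ tasks, for the $6q$ slow processors, which therefore hold one task each. In particular, every $u\in U$ is the weight of a task in one of these blocks. As $u\le 3q$, it is an element of the corresponding triple. Hence these $q$ triples cover $U$. ∎

For example, take $q=2$ and the triples $\{1,2,3\}$, $\{2,3,4\}$, $\{4,5,6\}$. Then $N=13$, and the speeds are $1,\dots,12,39,52,52,52$. The cover formed by the first and third triples gives the partition
$$1\mid2\mid3\mid12\mid11\mid10\mid\mathbf{52}\mid 2,\,3,\,4,\,11,\,10,\,9\mid\mathbf{52}\mid4\mid5\mid6\mid9\mid8\mid7\mid\mathbf{52}.$$

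We now recover the result on pipelines [1, Theorem 2]. Unlike the partitions of Definition 1, an interval mapping may leave processors idle. The equality of the totals takes care of this difference.

**Theorem 2.** *Given a pipeline, a platform with arbitrary speeds and identical links, and a bound $K$, it is NP-complete in the strong sense to decide whether some interval mapping has period at most $K$.*

**Proof.** The period of a given mapping can be computed in polynomial time, so the problem is in NP. Take an instance of the restricted form in Theorem 1, and set $b=1$ and all $\delta_i=0$. A mapping has period at most $1$ exactly when no load exceeds the corresponding speed. Such a mapping uses every processor, because the total weight equals the total speed. The mappings of period at most $1$ are therefore exactly the solutions of the partitioning instance. ∎

## 4 Related work

**Earlier proofs.** Benoit, Rehn-Sonigo and Robert [1] reduce from Numerical Matching with Target Sums. Each of their blocks is a run of unit tasks between two heavy tasks. They show that a block receives exactly two processors, determine the speed class of each, and read two permutations from the solution. Pınar, Tabak and Aykanat [6] reduce from 3-Partition. They use runs of unit tasks divided by separators, and the given integers become processor speeds. They also solve the problem in polynomial time when the order of the processors is fixed.

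The reduction of [6] is short, but it is the last of three:
$$\text{3-Dimensional Matching}\ \to\ \text{4-Partition}\ \to\ \text{3-Partition}\ \to\ \text{chain partitioning}.$$
Most of the work lies in the first two [3, Theorems 4.3 and 4.4]. They encode triples by digits in a large base, and use congruences and size estimates to exclude unintended sums. The problem used in [1] inherits its hardness from Numerical 3-Dimensional Matching, for which the analogous two steps are written out in [2, Section 2].

The proof of Theorem 1 replaces all three reductions by a single one, of about the same length as the last. The arithmetic encoding becomes unnecessary because the order of the chain already records which elements form a triple.

Several ingredients are borrowed. Separators that fill the fastest processors, and the comparison of totals to turn inequalities into equalities, both appear in [1]. Complementary numbers with a constant sum, and extra components that absorb unused choices, are standard devices found in [3]. Our contribution is the block of Section 3, which combines them into a direct encoding of exact cover.

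**A remark on 3-Partition.** If the strong NP-completeness of 3-Partition is taken for granted, the reduction of [6] can itself be simplified: the separators and their processors can be dropped. In 3-Partition, we are given integers $B$ and $x_1,\dots,x_{3t}$ in unary, with $B/4<x_i<B/2$ and $\sum_i x_i=tB$. We ask whether the $x_i$ can be split into $t$ triples of sum $B$. Take $K=1$, the speeds $4x_1,\dots,4x_{3t}$, and a chain made of $t$ copies of
$$B,\ \underbrace{1,\dots,1}_{2B},\ B.$$

All speeds lie strictly between $B$ and $2B$, so no interval of a solution meets two copies. Each copy thus has its own processors, of total speed at least $4B$. The speeds sum to $4tB$, so each group has total speed exactly $4B$, and hence three members. This is a 3-partition.

Conversely, given a triple with $x+y+z=B$, cut a copy at the prefix weights $4x$ and $4B-4z$. This is possible because $B<4x<4B-4z<3B$, and every integer in $[B,3B]$ is a prefix weight. The three intervals weigh $4x$, $4y$ and $4z$, as required.

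## 5 Conclusion

We have reproved the NP-completeness of heterogeneous chains-to-chains partitioning with free processor order, and of period minimization for interval mappings. Both results hold in the strong sense, and both follow from one reduction from Exact Cover by 3-Sets. The hard instances have seven tasks per triple and numbers at most $4n$. Their platform depends only on $m$ and $q$, so the whole structure of the covering problem is carried by the chain.
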